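# What Second-Order Statistics of Weights Can Buy: Sharp Width Laws for Robust PAC-Bayesian Bounds with Centered Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds on robust generalization usually pair a centered spherical Gaussian prior with a Gaussian posterior, and they grow with the width of the network. Recent work proposes to tighten them by correlating the weights. We determine how much this can achieve. Consider bias-free ReLU networks of fixed depth $n$ and width $h$, unit inputs in dimension $2\le d\le h$, an $\ell_2$ attack of radius $\epsilon\le 1/2$, and any zero-mean Gaussian prior that has independent layers and is spherical within each. We prove that a posterior whose robust Gibbs error beats constant prediction by a constant factor has KL divergence at least of order
$$h^{1-1/b}\,(1+\epsilon^2d)^{1/b}.$$
Here $b=n$ for Gaussians with independent layers, $b=\lceil n/2\rceil$ for Gaussians with arbitrary covariance, and $b=1$ for unrestricted posteriors. These lower bounds hold on every dataset containing both labels. Each is attained up to constants whenever a network of bounded width and norms, with at most $b$ layers, separates the data with a fixed robust margin. In this setting, correlations inside layers do not improve the order achieved by spherical noise, correlations between layers halve the effective depth, and for $n\ge3$ no covariance removes the polynomial dependence on width.

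**Index Terms:** adversarial robustness, PAC-Bayes, weight correlation, Gaussian posteriors, lower bounds.

## I. Introduction

A PAC-Bayesian bound [2] charges a distribution over weights for its training error and for its KL divergence from a prior. The spectrally normalized bounds for standard [3] and robust [4], [5] generalization take both distributions to be spherical Gaussians, with the prior centered at zero. Their complexity terms contain the width $h$ as a factor.

Jin et al. [1] drop the independence of the posterior weights and propose to tighten the robust bound by optimizing second-order statistics. Their bound involves the determinant of each layer's correlation matrix and the spectral norms of its row and column versions. These terms are all optimized by the identity matrix, so that bound does not reveal whether correlation can beat independence. The basic question is left open: *if the mean and covariance are chosen optimally, and the analysis loses nothing, how small can the bound be?*

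We answer it for bias-free ReLU networks of fixed depth with centered, layerwise spherical priors. The lower bounds apply to every dataset with two labels, including a dataset of two points, and to every way of choosing the posterior.

### A. Related work

Anisotropic Gaussian posteriors are developed further in [6], [7], and Kronecker-factored Laplace approximations [8] supply them in practice. These posteriors, like that of [1], have independent layers. Other techniques give norm-based bounds with at most logarithmic explicit dependence on width [9], [10], which makes it natural to ask whether a suitable covariance can do the same.

The closest result we know is due to Coker et al. [11]. They prove that mean-field Gaussian variational inference reverts to the prior in wide networks with odd activations, and that this conclusion can fail for ReLU. Their posteriors have independent entries. We allow arbitrary covariance, treat ReLU, include an adversary, and obtain matching rates. Ober and Aitchison [12] argue for the importance of dependence between layers and design posteriors that have it. Vashishtha [13] discusses the growth of the divergence for isotropic perturbations of a fixed network. Livni and Moran [14] prove a different limitation of PAC-Bayes, for worst-case threshold problems.

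Our proofs borrow three ideas. Conditioning Gaussian matrices on a forward pass goes back to Bolthausen [15]. Montanari and Wu [16] use it to study adversarial examples in networks with independent weights; see also [17]. Our anti-concentration argument for a non-Gaussian last layer follows the entropy method of Chakrabarti and Regev [18]. The construction uses the observation of Arora, Liang and Ma [19] that a random ReLU layer is approximately undone by its transpose.

### B. Motivation and contributions

Write
$$\mathcal K_b:=h^{1-1/b}(1+\epsilon^2d)^{1/b}.$$

*Sketch for Section III. In the setting of Section II, beating constant prediction by a constant factor requires a divergence of the following order.*

| Posterior | Divergence |
|---|---|
| Spherical Gaussian | $\mathcal K_n$ |
| Gaussian with independent layers and any covariance inside them | $\mathcal K_n$ |
| Gaussian with any covariance | $\mathcal K_{\lceil n/2\rceil}$ |
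| Unrestricted | $\mathcal K_1=1+\epsilon^2d$ |

*Moreover, every posterior with independent layers, Gaussian or not, needs order $h^{1-1/n}$.*

*Sketch for Section IV. Each entry $\mathcal K_b$ is attained when a network of bounded width and norms, with at most $b$ layers, has a fixed robust margin. All entries are therefore sharp for linearly separable data with such a margin. The Gaussian optimum correlates a layer with the transpose of the preceding one.*

For example, at depth four with $\epsilon^2d=O(1)$, the three rates are $h^{3/4}$, $h^{1/2}$ and $1$.

## II. Preliminaries

### A. Basic notation

Let $n\ge2$, $2\le d\le h$ and $0\le\epsilon\le1/2$. We consider
$$f_w(x)=W_n\big(W_{n-1}\cdots(W_1x)_+\cdots\big)_+ ,$$
where $W_1\in\mathbb R^{h\times d}$, $W_n\in\mathbb R^{1\times h}$, the other matrices are $h\times h$, and $w$ collects all entries. There are no biases. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Put $A:=\sqrt{1+\epsilon^2d}$, so that $1\le A^2\le\mathcal K_b\le h$.

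### B. Robust loss

An example is a pair $(x,y)$ with $|x|=1$ and $y\in\{\pm1\}$. The network is *robustly correct* on it if $yf_w(x')>0$ whenever $|x'-x|\le\epsilon$. For a distribution $\nu$ of examples, empirical or population, the robust Gibbs error of a posterior $Q$ is
$$\mathcal L^{adv}_\nu(Q):=\mathbb E_{(x,y)\sim\nu}\,Q\big(f_w\text{ is not robustly correct on }(x,y)\big).$$
Let $\nu_{\min}$ be the probability of the rarer label. This is the error of the best constant prediction.

### C. PAC-Bayesian bound

Let $\mathcal P$ be the family of priors under which all weights are independent and those of layer $l$ have law $\mathcal N(0,\sigma_l^2)$, for some $\sigma_1,\dots,\sigma_n>0$. It contains the priors of [1], [3]–[5].

For a fixed prior $P$ and an i.i.d. sample $\mathcal S$ of size $m\ge8$ from $\mathcal D$, with probability at least $1-\delta$ all posteriors satisfy [2], [20]
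$$\mathcal L^{adv}_{\mathcal D}(Q)\le\mathcal L^{adv}_{\mathcal S}(Q)+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta)}{2m}}.\tag{1}$$

Rescaling a layer by a positive number changes no prediction. In all proofs we therefore take $P=\mathcal N(0,I)$.

## III. Second-order statistics in robust lower bounds

### A. Lower bounds for every dataset

**Theorem III.1.** *For $n\ge2$ and $\alpha\in(0,1)$ there is $c=c(n,\alpha)>0$ with the following property. Let $P\in\mathcal P$, let $\nu_{\min}>0$, and suppose that $\mathcal L^{adv}_\nu(Q)\le(1-\alpha)\nu_{\min}$.*

1. *If $Q$ is Gaussian, then $\mathrm{KL}(Q\|P)\ge c\,\mathcal K_{\lceil n/2\rceil}$.*
2. *If the layers are independent under $Q$, then $\mathrm{KL}(Q\|P)\ge c\,h^{1-1/n}$. If in addition the last layer is Gaussian, then $\mathrm{KL}(Q\|P)\ge c\,\mathcal K_n$.*
3. *In all cases, $\mathrm{KL}(Q\|P)\ge c\,\mathcal K_1$.*

*Proof.* See Appendix A.

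*Remark 1.* The theorem also constrains the bounds for a deterministic network in [1], [3], [5]. Their proofs place a centered Gaussian perturbation, with probability at least $1/2$, in a symmetric convex set on which margins are preserved. Halving the perturbation and the prior's standard deviation raises this probability to $3/4$, by Gaussian isoperimetry, and multiplies the divergence by at most four. Theorem III.1 then applies to any two examples of different labels on which the network has the required margin. With more than two classes, replace $W_n$ by the difference of the two relevant rows. This preserves each class of posteriors and cannot increase the divergence.

### B. The law of the output barely depends on the input

The proof studies the network with normalized activations. For a unit vector $x$, set
$$a_0=x,\qquad z_l=W_la_{l-1},\qquad a_l=\frac{(z_l)_+}{\max\{|(z_l)_+|,\sqrt h/4\}},\qquad F(x)=z_n.\tag{2}$$
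Then $F(x)$ has the same sign as $f_w(x)$, and it has size of order one under $P$.

**Definition III.2.** For $k\ge1$, a posterior is *$k$-tame* if $\mathbb E_P(dQ/dP)^2\le e^{2k}$. It has

- *type G* if it is Gaussian with covariance at most $\frac32I$;
- *type L* if its layers are independent;
- *type LG* if it has type L and its last layer is Gaussian with covariance at most $\frac32I$.

Appendix A reduces parts 1 and 2 of Theorem III.1 to tame posteriors of these types, with $k$ of order $\mathrm{KL}(Q\|P)+1$. The main estimate is the following.

**Proposition III.3.** *There are $c,C>0$, depending only on $n$, such that the following holds. Let $Q$ be $k$-tame with $k\le ch$. Put $b=\lceil n/2\rceil$ if $Q$ has type G, and $b=n$ if it has type L. For all unit vectors $x,x'$ and every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$,*
$$\big|\mathbb E_Q\varphi(F(x))-\mathbb E_Q\varphi(F(x'))\big|\le C\sqrt h\,(k/h)^{b/2}.\tag{3}$$

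The next proposition says that correct classification needs a signal above the noise, and that an attack raises this level from $1$ to $A$.

**Proposition III.4.** *For $\beta>0$ there is $c=c(n,\beta)>0$ such that the following holds. Let $Q$ be $k$-tame with $k\le ch$, and let $p_+$ be the probability that $f_w$ is robustly correct on $(x_+,+1)$. There is a deterministic unit vector $\tilde x$ with*
$$Q\big(F(\tilde x)>\tau\big)\ge p_+-\beta,$$
*where $\tau=c$ for type L, and $\tau=cA$ for types G and LG.*

*Proof of both propositions.* See Appendix C.

*Remark 2.* The exponent $b$ comes from counting. After we condition on the forward pass, the derivative of $F$ along the sphere is multilinear in the layers, and a Gaussian posterior is still Gaussian. The conditional expectation of the derivative is then a sum of products of means and cross-layer covariances. A mean accounts for one layer and a covariance for two, and each contributes a factor of order at most $\sqrt{k/h}$. Covariances inside a layer never appear in this sum.

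## IV. Optimal posteriors

### A. Correlating a layer with its predecessors

**Definition IV.1.** A distribution $\nu$ is *$(b,r,\gamma)$-realizable* if some bias-free ReLU network $g$, with at most $b$ layers, hidden widths at most $r$ and spectral norms at most one, satisfies $yg(x')\ge\gamma$ for $\nu$-almost every $(x,y)$ and all $|x'-x|\le\epsilon$. A network with one layer is a linear function.

We call $g$ the teacher. If $r\ge2$, its depth can be increased by carrying $g_+$ and $(-g)_+$ through extra layers, at the cost of halving $\gamma$. So suppose that it has exactly $b$ layers $T_1,\dots,T_b$, padded with zeros to the required sizes.

Split the $n$ layers into $b$ consecutive blocks with endpoints $0=l_0<l_1<\dots<l_b=n$. Let $G_1,\dots,G_n$ be independent standard Gaussian matrices and put $\hat G_l=G_l/\sqrt h$. For $t>0$, define a posterior by setting $W_l=G_l$ except at the end of each block, where
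$$W_{l_j}=G_{l_j}+t\,T_j\big(\hat G_{l_j-1}\cdots\hat G_{l_{j-1}+1}\big)^{\!\top}.\tag{4}$$
An empty product is the identity.

A block of length one only shifts a mean. A block of length two has the form
$$W_{l+1}=G_{l+1}+\tfrac{t}{\sqrt h}\,T_jW_l^\top,$$
which is jointly Gaussian. Longer blocks are in general not Gaussian.

**Theorem IV.2.** *Let $1\le b\le n$, $2\le r\le h$, $\gamma>0$ and $\alpha\in(0,1)$. If $\nu$ is $(b,r,\gamma)$-realizable, then for every $P\in\mathcal P$ there is a posterior with*
$$\mathcal L^{adv}_\nu(Q)\le\alpha,\qquad \mathrm{KL}(Q\|P)\le C(n,r,\gamma,\alpha)\,\mathcal K_b.$$
*It can be chosen Gaussian if $b\ge\lceil n/2\rceil$, and equal to a translate of $P$ if $b=n$.*

*Proof.* See Appendix B.

### B. The sample size needed for a certificate

**Corollary IV.3.** *Consider Gaussians with independent layers, all Gaussians, or all posteriors, and let $b=n$, $\lceil n/2\rceil$ or $1$, respectively. Let $\mathcal S$ have equally many examples of each label. If some posterior in the class and some $P\in\mathcal P$ make the right-hand side of (1) at most $1/4$, then $m\ge c(n)\mathcal K_b$. Conversely, if $\mathcal S$ is $(b,r,\gamma)$-realizable with $2\le r\le h$, such a posterior exists for every $P\in\mathcal P$ once $m\ge C(n,r,\gamma)(\mathcal K_b+\ln(1/\delta))$.*

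*Proof.* A value of at most $1/4$ forces $\mathcal L^{adv}_{\mathcal S}(Q)\le1/4$ and $\mathrm{KL}(Q\|P)\le m/8$. Apply Theorem III.1 with $\alpha=1/2$. For the converse, apply Theorem IV.2 with $\alpha=1/8$. ∎

*Remark 3.* When $\epsilon^2d$ is of order $h$, every $\mathcal K_b$ is of order $h$. In that regime no posterior at all removes the factor $h$ in [1], [5] while the prior stays in $\mathcal P$.

*Remark 4.* The restriction on the prior matters. Take $b=1$ in (4) and condition on the hidden layers, which do not depend on the data. The prior and posterior then differ only by a shift of the last layer. A prior concentrated at a random initialization, in the spirit of [21], therefore escapes the width barrier on linearly separable data.

## V. Conclusion

For bias-free ReLU networks with centered, layerwise spherical priors and realizable data, we have found the order of the smallest PAC-Bayesian complexity that second-order statistics can reach, jointly in width, input dimension and attack radius. Only correlations between layers improve this order, and they replace the depth $n$ by $\lceil n/2\rceil$.

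The constants depend on the depth and, in the upper bounds, on the teacher. Correlations inside a layer may still improve those constants, and our results do not bear on the empirical benefit of the regularizer in [1]. Hidden biases and non-homogeneous activations are not covered.

## Appendix A: Proof for Theorem III.1

In Appendices A and C, the constants $c,C>0$ depend only on $n$ unless stated otherwise, and may change from line to line. Put $\psi(\lambda)=\lambda-1-\ln\lambda$. If $\Sigma$ has eigenvalues $\lambda_i$, then
$$2\,\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I)\big)=|\mu|^2+\sum_i\psi(\lambda_i).\tag{5}$$
By the Cauchy–Schwarz and Jensen inequalities, a $k$-tame posterior satisfies
$$\mathbb E_Q|Z|\le e^k(\mathbb E_PZ^2)^{1/2},\qquad \mathrm{KL}(Q\|P)\le2k.\tag{6}$$

**Lemma A.1.** *Let $K=\mathrm{KL}(Q\|P)<\infty$ and $\beta\in(0,1)$. Suppose that $Q$ is Gaussian, or has independent layers, or has independent layers with a Gaussian last layer. Then $Q$ is a mixture that puts weight at least $1-\beta$ on $k$-tame posteriors of type G, L or LG, respectively, where $k=C(n,\beta)(K+1)$.*

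*Proof.* Let $Q=\mathcal N(\mu,\Sigma)$. Obtain $\Sigma'$ by replacing each eigenvalue $\lambda_i$ with $\lambda_i'=\min\{\lambda_i,3/2\}$. Then $Q$ is the mixture of the laws $\mathcal N(\mu',\Sigma')$ over $\mu'\sim\mathcal N(\mu,\Sigma-\Sigma')$.

Since $(\lambda-3/2)_+\le3\psi(\lambda)$, equation (5) gives $\mathbb E|\mu'|^2\le6K$. Hence $|\mu'|^2\le6K/\beta$ with probability at least $1-\beta$. A Gaussian integral in the eigenbasis gives
$$\ln\mathbb E_P\Big(\frac{d\mathcal N(\mu',\Sigma')}{dP}\Big)^2=\sum_i\Big[\frac{\mu_i'^2}{2-\lambda_i'}-\frac12\ln\big(\lambda_i'(2-\lambda_i')\big)\Big]\le2|\mu'|^2+CK.$$
Here we used $-\ln(\lambda(2-\lambda))\le C\psi(\lambda)$ on $(0,3/2]$ and $\psi(\lambda_i')\le\psi(\lambda_i)$.

Now let the layers be independent, with densities $p_l$ relative to the prior. We have $\mathbb E_Q(\ln p_l)_+\le K+1$. The event $\{\ln p_l\le n(K+1)/\beta\}$ therefore has probability at least $1-\beta/n\ge1/2$. Conditioning on it gives a density at most $2e^{n(K+1)/\beta}$. Do this in each layer. If the last layer is Gaussian, use the first argument there instead, with $\beta/n$ in place of $\beta$. Second moments of densities multiply across layers, which proves the claim. ∎

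*Proof of Theorem III.1.* The two class-conditional errors sum to at most $1-\alpha$. So there are examples $(x_+,+1)$ and $(x_-,-1)$ whose probabilities of robust correctness satisfy
$$p_++p_-\ge1+\alpha.$$
Under $P$ each of these probabilities is at most $1/2$, by the symmetry of $W_n$. Pinsker's inequality gives
$$K:=\mathrm{KL}(Q\|P)\ge\alpha^2/2.\tag{7}$$

*Parts 1 and 2.* Let $b=\lceil n/2\rceil$ in part 1 and $b=n$ in part 2. For the first assertion of part 2, set $\epsilon=0$, which can only increase $p_\pm$. Then $A=1$ and $\mathcal K_n=h^{1-1/n}$.

Let $c_0>0$ be small in terms of $n$ and $\alpha$. If $\mathcal K_b<1/c_0$, then (7) suffices. Otherwise suppose, for a contradiction, that $K\le c_0\mathcal K_b$. The quantity $p_++p_-$ is linear in $Q$ and at most $2$. By Lemma A.1 with $\beta=\alpha/4$, we may thus replace $Q$ by a $k$-tame posterior of the appropriate type with
$$p_++p_-\ge1+\alpha/2,\qquad k\le C(n,\alpha)\,c_0\mathcal K_b\le C(n,\alpha)\,c_0h.$$

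Proposition III.4 with $\beta=\alpha/8$ supplies $\tilde x$ and $\tau=c(n,\alpha)A$. Apply Proposition III.3 to $\tilde x$ and $x_-$, with $\varphi(s)=\min\{s_+,\tau\}$. This yields
$$p_+-\frac\alpha8\le Q(F(\tilde x)>\tau)\le Q(F(x_-)>0)+\frac{C\sqrt h\,(k/h)^{b/2}}{\tau}.$$
The first term on the right is at most $1-p_-$. Since $\sqrt h\,(\mathcal K_b/h)^{b/2}=A$, the second is at most $\alpha/8$ when $c_0$ is small enough. Hence $p_++p_-\le1+\alpha/4$, a contradiction.

*Part 3.* If $\epsilon^2d$ is bounded in terms of $n$ and $\alpha$, use (7). Otherwise let $E$ be the event of robust correctness on $(x_+,+1)$. Inequality (14) in Appendix C gives $P(E)\le Ce^{-c\epsilon^2d}$, while $Q(E)\ge\alpha$. By data processing,
$$K\ge Q(E)\ln\frac1{P(E)}-\ln2\ge c\alpha\epsilon^2d-C.$$
This is at least $c(n,\alpha)\mathcal K_1$ when $\epsilon^2d$ is large. ∎

## Appendix B: Proof for Theorem IV.2

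Fix an example $(x,y)$ on which the teacher has its margin, and let $\mathbb B$ be the ball of radius $\epsilon$ about $x$. Put $\eta=A/\sqrt h\le1$.

**Lemma B.1.** *Let $v:\mathbb R^d\to\mathbb R^q$ be $L$-Lipschitz with $v(0)=0$, and let $e\in\mathbb R^q$. Let $G$ be an $h\times q$ standard Gaussian matrix with rows $g_i$, and put $\hat G=G/\sqrt h$. For a universal constant $C$,*
$$\mathbb E\sup_{x'\in\mathbb B}\frac{|\langle g_1,v(x')\rangle|}{\sqrt h}\le CL\eta,\qquad
\mathbb E\sup_{x'\in\mathbb B}\Big|\big\langle\hat Ge,(\hat Gv(x'))_+\big\rangle-\tfrac12\langle e,v(x')\rangle\Big|\le CL|e|\eta.$$

*Proof.* By the symmetry of $g_i$, we have $\mathbb E\langle g_i,e\rangle\langle g_i,v\rangle_+=\frac12\langle e,v\rangle$. So the second process is an average of $h$ independent centered variables. The increment of each between $x'$ and $x''$ has subexponential norm at most $CL|e||x'-x''|$.

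By Bernstein's inequality [22], the expected maximum of $N\ge2$ increments of the average, each over a distance at most $\rho$, is at most
$$CL|e|\rho\Big(\sqrt{\tfrac{\ln N}{h}}+\tfrac{\ln N}h\Big).$$
Chain through $\epsilon2^{-j}$-nets of $\mathbb B$, which have at most $(3\cdot2^j)^d$ points. Since $d\le h$, the total is at most
$$CL|e|\sum_{j\ge1}\epsilon2^{-j}\big(\sqrt{jd/h}+jd/h\big)\le CL|e|\epsilon\sqrt{d/h}.$$
The value at the center contributes at most $CL|e|/\sqrt h$. The first estimate follows from the same chaining with Gaussian increments. ∎

*Proof of Theorem IV.2.* Constants may now depend on $n,r,\gamma,\alpha$. Use the posterior (4), and write $\theta=t/\sqrt h$.

*Divergence.* Given the earlier layers, $W_{l_j}$ is a translate of a standard Gaussian. The chain rule and $\mathbb E\hat G_l^\top\hat G_l=I$ give
$$\mathrm{KL}(Q\|P)=\frac{t^2}2\sum_j\|T_j\|_F^2\le C\theta^2h.\tag{8}$$

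*Forward pass.* Assume that either $\theta\le1$ or all blocks have length one. Define $v_0(x')=x'$, $s_l=W_lv_{l-1}/\sqrt h$ and $v_l=(s_l)_+$. Then $s_n$ is a positive multiple of $f_w$.

For each of the at most $r$ unpadded rows $e$ of $T_j$, put $e_{l_{j-1}}=e$, and put $e_l=\hat G_le_{l-1}$ for $l_{j-1}<l<l_j$. The matching coordinate of $s_{l_j}$ equals
$$\theta\langle e_{l_j-1},v_{l_j-1}\rangle+\langle g_i,v_{l_j-1}\rangle/\sqrt h,\tag{9}$$
where $g_i$ is the matching row of $G_{l_j}$.

Apply Lemma B.1 at each layer, conditionally on the earlier layers. There are at most $nr$ applications. By Markov's inequality, with probability at least $1-\alpha$, all these suprema are at most a constant times their conditional bounds, and all $\|\hat G_l\|_2\le C$.

On this event, $|e_l|\le C$ and $v_l$ is $C(1+\theta)^{j-1}$-Lipschitz for $l_{j-1}\le l<l_j$. So at each interior layer of block $j$, uniformly on $\mathbb B$,
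$$\big|\langle e_l,v_l\rangle-\tfrac12\langle e_{l-1},v_{l-1}\rangle\big|\le C(1+\theta)^{j-1}\eta.$$
The second term of (9) obeys the same bound. Interior errors are multiplied by $\theta$ in (9), but they occur only when $\theta\le1$. Therefore, on the coordinates used by the teacher,
$$\big|s_{l_j}-\theta\,2^{1-(l_j-l_{j-1})}\,T_jv_{l_{j-1}}\big|\le C(1+\theta)^{j-1}\eta.$$
The matrix $T_{j+1}$ reads only these coordinates and has norm at most one. The ReLU is 1-Lipschitz and positively homogeneous. Induction on $j$ now gives
$$\sup_{x'\in\mathbb B}\big|s_n(x')-\theta^b2^{b-n}g(x')\big|\le C(1+\theta)^{b-1}\eta.\tag{10}$$

*Choice of $\theta$.* Let $C_1$ be a large constant. If $C_1\eta\le1$, take $\theta=(C_1\eta)^{1/b}$. Then (10) and the teacher's margin give $ys_n>0$ on $\mathbb B$, and (8) gives $\mathrm{KL}(Q\|P)\le Ch\eta^{2/b}=C\mathcal K_b$. If $b\ge\lceil n/2\rceil$, choose blocks of length at most two, so that $Q$ is Gaussian. If $b=n$, then $Q$ is a translate of $P$.

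If $C_1\eta>1$, then $\mathcal K_b\ge ch$. Pad the teacher to depth $n$, use $n$ blocks of length one, and take $\theta$ to be a large constant. Again (10) gives $ys_n>0$ on $\mathbb B$. This posterior is a translate of $P$ with divergence at most $Ch$.

In both cases the posterior does not depend on the example, so its Gibbs error is at most $\alpha$. ∎

## Appendix C: Proof for propositions

Call the forward pass (2) at $x$ *regular* if $|(z_l)_+|>\sqrt h/4$ for every $l<n$, and denote this event by $\mathcal R(x)$. On it all $a_l$ are unit vectors. Under $P$, if $a_{l-1}$ is a unit vector, then $z_l$ is conditionally standard Gaussian and $\mathbb E|(z_l)_+|^2=h/2$. Hence
$$P(\mathcal R(x)^c)\le Ce^{-ch}.\tag{11}$$

### Proof for Proposition III.3

*Step 1: conditioning on the forward pass.* Fix a unit vector $x$ and let $z=(z_1,\dots,z_n)$. This vector determines $F(x)$, all the $a_l$, and whether $\mathcal R(x)$ holds. On $\mathcal R(x)$, write
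$$W_l=z_la_{l-1}^\top+V_l,\qquad V_l\in E_l:=\{V:Va_{l-1}=0\}.$$
Under $P$ and given $z$, the $V_l$ are independent standard Gaussians on the spaces $E_l$. Indeed, given the earlier layers, $V_l$ is independent of $z_l$, and the rest of the forward pass sees the first $l$ layers only through $z_l$.

Let $p=dQ/dP$ and $\bar p=\mathbb E_P[p\mid z]$. Then $Q(\cdot\mid z)$ has density $p/\bar p$ relative to $P(\cdot\mid z)$. This has two consequences.

- For type L, the density factorizes, so the $V_l$ remain independent given $z$.
- For type G, the conditional density is proportional to the Gaussian density of $Q$ restricted to an affine subspace. So $(V_1,\dots,V_n)$ is conditionally Gaussian. Its precision matrix is the compression of that of $Q$ to $E=\bigoplus_lE_l$, and its covariance $\Sigma_z$ therefore satisfies $\Sigma_z\preceq\frac32I_E$.

Let $K_z=\mathrm{KL}(Q(\cdot\mid z)\,\|\,P(\cdot\mid z))$. By the Jensen and Cauchy–Schwarz inequalities,
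$$\mathbb E_Qe^{K_z/2}\le\mathbb E_Q(p/\bar p)^{1/2}\le(\mathbb E_Qp)^{1/2}(\mathbb E_Q\bar p^{-1})^{1/2}\le e^k.$$
Thus $Q(K_z>2k+2s)\le e^{-s}$. Since $k\ge1$,
$$\mathbb E_QK_z^{j/2}\le Ck^{j/2}\qquad(1\le j\le n).\tag{12}$$

Put $M_l=\mathbb E_Q[V_l\mid z]$. The divergence of any law from a standard Gaussian is at least half the squared norm of its mean, so $\sum_l\|M_l\|_F^2\le2K_z$.

For type G, let $\Gamma_{ll'}$ be the conditional covariance between the entries of $V_l$ and $V_{l'}$, viewed as a tensor with four indices. For $l\ne l'$ it is an off-diagonal block of $\Sigma_z-I_E$. Since $(\lambda-1)^2\le3\psi(\lambda)$ on $(0,3/2]$, equation (5) gives $\|\Gamma_{ll'}\|_F^2\le6K_z$.

*Step 2: the conditional derivative.* Let $\xi\perp x$ be a unit vector. On $\mathcal R(x)$, almost surely no coordinate of any $z_l$ vanishes, and the Jacobian of $z_l\mapsto a_l$ is
$$J_l=\frac{(I-a_la_l^\top)\,\mathrm{diag}(\mathbf 1\{z_l>0\})}{|(z_l)_+|},\qquad\|J_l\|_2\le\frac4{\sqrt h}.$$
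Because $a_l^\top J_l=0$ and $x^\top\xi=0$, the rank-one parts of the $W_l$ drop out of the chain rule:
$$\partial_\xi F(x)=V_nJ_{n-1}V_{n-1}\cdots J_1V_1\xi.$$
All the $J_l$ are determined by $z$.

For type L, the conditional expectation is $M_nJ_{n-1}\cdots J_1M_1\xi$. Its absolute value is at most $C\sqrt h\,(K_z/h)^{n/2}$.

For type G we use Wick's formula. It expresses the expectation of a product of jointly Gaussian variables as a sum, over all partitions into singletons and pairs, of the product of the corresponding means and covariances. Consider a partition of the layers into $s$ singletons and $q$ pairs, so that $n=s+2q$. Its term is a full contraction of $s$ tensors $M_l$, $q$ tensors $\Gamma_{ll'}$ and the vector $\xi$. The matrix $J_l$ joins the row index of layer $l$ to the column index of layer $l+1$.

We use three elementary facts about Frobenius norms.

1. Applying $J_l$ to one index multiplies the norm by at most $\|J_l\|_2$.
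2. Taking the trace over two indices of size $h$ in one tensor multiplies the norm by at most $\sqrt h$.
3. Contracting two different tensors over all their shared indices gives a norm at most the product of their norms.

First absorb the $J_l$. A tensor is joined to itself only if it is some $\Gamma_{l,l+1}$, and then exactly once. Take these traces, of which there are at most $q$. Finally merge the tensors one at a time, always contracting all shared indices, so that no further trace arises. The term is therefore at most
$$\Big(\frac4{\sqrt h}\Big)^{n-1}h^{q/2}(6K_z)^{(s+q)/2}\le C\sqrt h\,(K_z/h)^{(s+q)/2}.$$
Every partition has $s+q\ge\lceil n/2\rceil$. By (12) and $k\le h$, both types satisfy
$$\mathbb E_Q\Big[\mathbf 1_{\mathcal R(x)}\,\big|\mathbb E_Q[\partial_\xi F(x)\mid z]\big|\Big]\le C\sqrt h\,(k/h)^{b/2}.\tag{13}$$

*Step 3: integration.* The map $z_l\mapsto a_l$ is the projection of $4(z_l)_+/\sqrt h$ onto the unit ball. So $F$ is Lipschitz with constant
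$$\Lambda=(4/\sqrt h)^{n-1}\prod_l\|W_l\|_2.$$
Since $d\le h$, we have $(\mathbb E_P\Lambda^4)^{1/4}\le C\sqrt h$. By (6) and (11),
$$\mathbb E_Q\big[\Lambda\mathbf 1_{\mathcal R(x)^c}\big]\le C\sqrt h\,e^{k-ch}.$$
If $k/h$ is at most a small constant, this is at most $C\sqrt h\,h^{-n/2}\le C\sqrt h\,(k/h)^{b/2}$.

By approximation we may assume that $\varphi$ is continuously differentiable. Join $x$ to $x'$ by a unit-speed arc $x_s$ on the sphere, of length at most $\pi$. By Fubini's theorem,
$$\mathbb E_Q\varphi(F(x'))-\mathbb E_Q\varphi(F(x))=\int\mathbb E_Q\Big[\varphi'(F(x_s))\,\frac{d}{ds}F(x_s)\Big]ds.$$
For each $s$, the factor $\varphi'(F(x_s))$ is bounded by one and is determined by the forward pass at $x_s$. Use (13) on $\mathcal R(x_s)$ and the bound for $\Lambda$ on its complement. This proves (3). ∎

### Proof for Proposition III.4

We first show that the features avoid any fixed subspace of small dimension. Write $a(x)=a_{n-1}(x)$.

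**Lemma C.1.** *Let $x,x'$ be unit vectors, and let $H\subset\mathbb R^h$ be a fixed subspace with $\dim H\le h/20$. With $P$-probability at least $1-Ce^{-ch}$,*
$$\mathrm{dist}\big(a(x),\,H+\mathbb Ra(x')\big)\ge c\,\mathrm{dist}(x,\mathbb Rx').$$
*In particular, taking $x'\perp x$ gives $\mathrm{dist}(a(x),H)\ge c$ with this probability.*

*Proof.* We may assume $h\ge80$. Consider one layer $W$ with unit inputs $u,u'$. Put $\kappa=\langle u,u'\rangle$ and $\rho=\mathrm{dist}(u,\mathbb Ru')$, and assume $\rho>0$. With $\zeta'=Wu'$, we have $\zeta:=Wu=\kappa\zeta'+\rho g$, where $g$ is standard Gaussian and independent of $\zeta'$.

The set $I=\{i:\kappa\zeta'_i\ge0,\ g_i>0\}$ has at least $h/8$ elements, except with probability $e^{-ch}$. Condition on $\zeta'$ and on such a set $I$. For $i\in I$ we have $(\zeta_+)_i=\kappa\zeta'_i+\rho g_i$. The density of $(g_i)_{i\in I}$ is at most $2^h$ times the standard Gaussian density.

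Restrict the subspace $H'=H+\mathbb R\zeta'_+$ to the coordinates in $I$. Its orthogonal complement in $\mathbb R^I$ has dimension $D\ge h/16$. Any ball of radius $R$ in dimension $D$ has Gaussian measure at most $(eR^2/D)^{D/2}$. For a small universal $c_1$, the conditional probability that $\mathrm{dist}(\zeta_+,H')\le c_1\rho\sqrt h$ is therefore at most
$$2^h(16ec_1^2)^{h/32}\le e^{-h}.$$

The normalizing denominator in (2) is at most $2\sqrt h$, except with probability $e^{-ch}$. Hence the normalized output is at distance at least $c_1\rho/2$ from $H'$. Apply this argument with $H=\{0\}$ in layers $1,\dots,n-2$, and with the given $H$ in layer $n-1$. By (11), all the inputs involved are unit vectors except with probability $Ce^{-ch}$. ∎

By (6), the failure probability in Lemma C.1 under $Q$ is at most $Ce^{k-ch}$. Since $k\ge1$, this is as small as we wish once $k/h$ is small enough.

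*Type L.* Let $N=\lfloor h/20\rfloor$. Take independent copies $a^{(1)},\dots,a^{(N)}$ of $a(x_+)$, independent of $W_n$. Each $W_na^{(j)}$ has the law of $F(x_+)$.

The Gram–Schmidt procedure gives orthonormal vectors $e_1,\dots,e_N$ with $a^{(j)}\in\mathrm{span}(e_1,\dots,e_j)$, where $e_j$ depends only on the first $j$ copies. Apply Lemma C.1 conditionally on the first $j-1$ copies. It shows that $|\langle a^{(j)},e_j\rangle|\ge c$ except with probability $Ce^{k-ch}$.

Fix the copies and let $\omega_j=W_ne_j$. The chain rule and (6) give
$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_j\mid\omega_1,\dots,\omega_{j-1})\,\|\,\mathcal N(0,1)\big)\le2k.$$
By Pinsker's inequality, the corresponding total variation distances have average at most $\sqrt{k/N}$. Given $\omega_1,\dots,\omega_{j-1}$, the variable $W_na^{(j)}$ is affine in $\omega_j$ with slope $\langle a^{(j)},e_j\rangle$. Averaging over $j$ gives
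$$Q(|F(x_+)|\le\tau)\le C\tau+\sqrt{k/N}+Ce^{k-ch}.$$
This is at most $\beta$ when $\tau$ and $k/h$ are small enough. Take $\tilde x=x_+$.

*Types G and LG.* Given the hidden layers, $W_n$ is Gaussian with a covariance $S\preceq\frac32I$ that does not depend on them. By the chain rule, (5) and (6), its eigenvalues satisfy $\sum_i\psi(\lambda_i)\le4k$. Let $H$ be spanned by the eigenvectors with eigenvalue below $1/2$. Then $H$ is deterministic, $\dim H\le21k\le h/20$, and
$$v^\top Sv\ge\tfrac12\,\mathrm{dist}(v,H)^2\quad\text{for all }v.$$
Let $C_0=C_0(n,\beta)$ be large.

If $\epsilon^2d\le C_0$, Lemma C.1 bounds the conditional variance of $F(x_+)$ from below. Hence $Q(|F(x_+)|\le\tau)\le C\tau+Ce^{k-ch}$. Since $A$ is bounded in this case, $\tilde x=x_+$ works.

Now let $\epsilon^2d>C_0$, so that $d$ is large. For a small constant $c_2$, choose $M=\lfloor e^{c_2d}\rfloor$ unit vectors $\xi_i\perp x_+$ with pairwise inner products at most $1/2$. Put
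$$x_i=\sqrt{1-\epsilon^2/4}\;x_++\tfrac\epsilon2\,\xi_i.$$
These are unit vectors within distance $\epsilon$ of $x_+$, and $\mathrm{dist}(x_i,\mathbb Rx_j)\ge\epsilon/\sqrt8$ for $i\ne j$. Because $d\le h$ and $c_2$ is small, Lemma C.1 holds for all pairs simultaneously on an event $\mathcal G$ with $Q(\mathcal G^c)\le Ce^{k-ch}$.

Condition on the hidden layers and write $F(x_i)=\mu_i+X_i$, where $X$ is a centered Gaussian vector with $\mathbb EX_i^2\le3/2$. On $\mathcal G$, we have $\mathbb E(X_i-X_j)^2\ge c\epsilon^2$ for $i\ne j$. Let $\mathcal I$ index the $\lceil\sqrt M\rceil$ smallest means, and let $\mu^*$ be the largest of these.

Sudakov's inequality [22] states that $q$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\rho$ have expected maximum at least $c\rho\sqrt{\ln q}$. So on $\mathcal G$,
$$\mathbb E\max_{i\in\mathcal I}(-X_i)\ge4\tau,\qquad\text{where }\tau:=c_3\epsilon\sqrt d\ge cA.$$
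By Gaussian concentration, the maximum is at least $2\tau$ except with probability $e^{-\tau^2}$. If this happens and $\mu^*\le2\tau$, then some $F(x_i)\le0$, and the network is not robustly correct. Therefore
$$p_+\le Q(\mu^*>2\tau)+e^{-\tau^2}+Ce^{k-ch}.$$
For $Q=P$ all the means vanish. Since $\epsilon^2d\le h$, we obtain the estimate used in Appendix A:
$$P\big(f_w\text{ is robustly correct on }(x_+,+1)\big)\le Ce^{-c\epsilon^2d}.\tag{14}$$

Return to a general $Q$. If $\mu^*>2\tau$, then all but at most $\sqrt M$ of the means exceed $2\tau$. Each $X_i$ is at least $-\tau$ except with probability $e^{-\tau^2/3}$. Consequently
$$\frac1M\sum_iQ(F(x_i)>\tau)\ge p_+-2e^{-\tau^2/3}-M^{-1/2}-Ce^{k-ch}\ge p_+-\beta,$$
provided that $C_0$ is large and $k/h$ is small. One of the $x_i$ is the required $\tilde x$. ∎
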